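# A Short Proof of Consistency and a Corrected Central Limit Theorem for Range-Based Double Smoothing Spot Volatility Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the range-based double smoothing estimator of spot volatility proposed by Cai (2020), at a fixed interior time and with deterministic bandwidths. Merging its two averages and freezing the volatility once reduces it to a weighted sum of independent variables. Under Cai's assumptions, this gives short proofs of consistency and of a central limit theorem with the single smoothing rate. It also shows that Cai's central limit theorem, which asserts a faster rate, is false as stated, even for Brownian motion. Under the same assumptions, we determine exactly when the asserted limit holds.

## 1. Introduction

Diffusion processes are standard models for asset prices, and estimating their volatility is a basic problem in financial econometrics. Let

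$$X_t=X_0+\int_0^t\alpha_u\,du+\int_0^t\beta_u\,dW_u,\qquad t\in[0,T],\tag{1}$$

where $W$ is a Brownian motion for a filtration $(\mathcal F_u)$ satisfying the usual conditions, and $\alpha,\beta$ are continuous and adapted. Put $\delta=T/n$ and $t_i=i\delta$.

Fan and Wang [2] and Kristensen [3] estimated $\beta_t^2$ by averaging squared returns with a kernel $K$ and a bandwidth $h$. Parkinson [4] estimated a constant variance from the high–low range, and Christensen and Podolskij [5] developed the range-based theory for integrated variance. The relevant constants are

$$\lambda_p=E\Big[\sup_{0\le u,v\le1}|W_u-W_v|^p\Big]<\infty,\qquad \Lambda=\frac{\lambda_4-\lambda_2^2}{\lambda_2^2}>0,\qquad \kappa=\int_{-1}^1K^2(x)\,dx.$$

A range-based kernel estimator of spot volatility is studied in [6].

Double smoothing was used for time-homogeneous models by Bandi and Phillips [7] and Song [8]. Cai [1] adapted it to (1). Squared ranges are first averaged over windows of half-width $\varepsilon$, and these averages are then smoothed with the kernel. Theorem 1 of [1] states that the resulting estimator $\tilde\beta_t^2$ is consistent. Theorem 2 of [1], the main result, asserts that

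$$\frac{\sqrt{\varepsilon h}}{\delta}\big(\tilde\beta_t^2-\beta_t^2\big)\xrightarrow{d}\mathcal N\Big(0,\tfrac12\Lambda\kappa\beta_t^4\Big).\tag{2}$$

For random $\beta_t$, a law of this form is understood as a normal variance mixture.

**That theorem is false, so we cannot prove it as stated.** We keep its hypotheses, recalled in Section 2, and prove for $t\in(0,T)$ that

$$\sqrt{\frac h\delta}\,\big(\tilde\beta_t^2-\beta_t^2\big)\xrightarrow{d}\mathcal N\big(0,\Lambda\kappa\beta_t^4\big).\tag{3}$$

Under these hypotheses, (2) holds if and only if $\varepsilon/\delta\to1/2$ or $\beta_t=0$ almost surely. We also prove the consistency theorem at every interior time, under weaker assumptions than those of [1].

The only earlier analysis of this estimator that we know is [1]. It freezes the volatility separately in each inner window, bounds the resulting errors, and then splits the outer average into three further terms. We merge the two averages and freeze the volatility once, at the start of the whole window. This leaves one stochastic remainder, and one estimate of it serves for both theorems.

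The ingredients are not new. Comparing a spot estimator with a Brownian functional over a whole window is the coupling method of [9, 10], applied to ranges in [11, 12]. The triangle inequality for ranges is used in [1, 5]. The fact that double smoothing convolves the kernel with a uniform kernel is visible in the variance constants of [7, 8]. Our contribution is the short argument for this estimator and the correction of (2).

## 2. The Range-Based Double Smoothing Estimator

Fix $t\in(0,T)$. Throughout, $h>0$ and $\varepsilon\ge0$ are deterministic, and as $n\to\infty$,

$$h\to0,\qquad \varepsilon\to0,\qquad N:=h/\delta\to\infty.\tag{4}$$

The letter $C$ denotes a constant depending only on $K$. Define

$$m=\lfloor2\varepsilon/\delta\rfloor+1,\qquad I_k=[t_{k-1}-\varepsilon,\;t_k-\varepsilon],\qquad r_k(f)=\sup_{u,v\in I_k}|f_u-f_v|.$$

The inner sampling times of [1] are $t_{i,j}=t_i-\varepsilon+(j-1)\delta$ for $1\le j\le m$, so its estimator is

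$$\tilde\beta_t^2=\sum_i a_i\,\frac1{m\lambda_2\delta}\sum_{j=0}^{m-1}r_{i+j}(X)^2,\qquad a_i=\frac1N K\Big(\frac{t_i-t}{h}\Big).\tag{5}$$

The conditions of [1] are as follows.

- **T1.** The paths of $\alpha$ are bounded on $[0,T]$.
- **T2.** The paths of $\beta$ are bounded and differentiable, and $\sup_{|u-v|\le\xi}|\beta_u-\beta_v|=O_p\big(\sqrt{\xi|\log\xi|}\big)$ as $\xi\to0$.
- **T3.** $h=\delta^{1/2}/\log(1/\delta)$.
- **T4.** $K$ is differentiable on $[-1,1]$ and zero elsewhere, $\int K=1$, and $K'$, $K^2$, $K^3$ are integrable.

Theorem 2 of [1] also assumes, in its equation (37), that

$$\varepsilon h^2|\log h|/\delta^2\to0.\tag{6}$$

**Remark 1.** For a kernel vanishing outside $[-1,1]$, every interval contributing to (5) lies in

$$J=[t-\ell,\,t+\ell],\qquad \ell=h+\varepsilon+\delta.$$

We take $n$ large enough that $J\subset(0,T)$. Sums may then run over all integers, with terms of weight zero omitted. The restriction to interior times is implicit in [1], since part of the kernel's mass is lost at an endpoint. Taking ranges to the right of $t_{i,j}$ instead of to the left shifts each $I_k$ by $\delta$ and changes nothing below.

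**Remark 2.** Under T3, $h^2|\log h|/\delta\sim1/(2\log(1/\delta))$. Thus (6) is equivalent to $\varepsilon=o(\delta\log(1/\delta))$, and it implies $\varepsilon/h\to0$. We do not need the other rate condition of [1], its equation (36). Remark 5 shows that this condition cannot rescue (2).

**Remark 3.** A function that is differentiable throughout a compact interval and has an integrable derivative is absolutely continuous there [13, Theorem 7.21]. Hence T4 implies that $K$ has finite total variation $V$ on $\mathbb R$.

Exchanging the sums in (5) gives a single weighted sum:

$$\tilde\beta_t^2=\sum_k w_k\frac{r_k(X)^2}{\lambda_2\delta},\qquad w_k=\frac1m\sum_{j=0}^{m-1}a_{k-j}.\tag{7}$$

Suppose that $K$ is continuous on $[-1,1]$, is zero elsewhere, and has integral 1. Then at most $2N+1$ of the $a_i$ are nonzero, $|a_i|\le C/N$, and $\sum_i a_i$ is a Riemann sum for $\int K$. Since $(w_k)$ is an average of shifts of $(a_k)$,

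$$\max_k|w_k|\le \frac CN,\qquad \sum_k|w_k|\le C,\qquad \sum_kw_k=\sum_ia_i\to1.\tag{8}$$

## 3. Consistency and Asymptotic Normality

Set

$$\tau=t-\ell,\qquad b=\beta_\tau,\qquad Z_k=\frac{r_k(W)^2}{\lambda_2\delta},$$

$$g_u=\sqrt\delta\,|\alpha_u|+|\beta_u-b|,\qquad \eta=\max_{u\in J}g_u.$$

The $Z_k$ with $I_k\subset J$ are independent and identically distributed. Their law does not depend on $n$, and it has mean 1, variance $\Lambda$ and finite moments of all orders. They are jointly independent of $\mathcal F_\tau$, and hence of $b$.

**Lemma 1.** *Suppose that $\sum_k|w_k|\le C$. If $c_n\ge1$ are constants with $c_n\eta\xrightarrow{P}0$, then*

$$D:=\tilde\beta_t^2-b^2\sum_kw_kZ_k=o_p(1/c_n).\tag{9}$$

*Proof.* Let $0<\rho\le1$. Define the stopping time $\sigma=\inf\{u\in J:g_u\ge\rho\}\wedge(t+\ell)$ and the process

$$Y_u=\int_\tau^{u\wedge\sigma}\alpha_v\,dv+\int_\tau^{u\wedge\sigma}(\beta_v-b)\,dW_v,\qquad u\in J.$$

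On $I_k$, the first integral has range at most $\rho\sqrt\delta$. The range of the second is at most twice its largest displacement from its value at the left endpoint. By Doob's $L^2$ inequality and the Itô isometry, this displacement has $L^2$ norm at most $2\rho\sqrt\delta$. Therefore

$$\|r_k(Y)\|_2\le5\rho\sqrt\delta,\qquad\text{while}\qquad\|r_k(W)\|_2=\sqrt{\lambda_2\delta}.\tag{10}$$

On the event $\{\eta<\rho\}$, the path $X-bW-Y$ is constant on $J$. The range is a seminorm that vanishes on constants, so $\big|r_k(X)-|b|\,r_k(W)\big|\le r_k(Y)$ on this event. Factoring the difference of squares, we get there

$$|D|\le(1+|b|)R,\qquad R:=\frac1{\lambda_2\delta}\sum_k|w_k|\,r_k(Y)\big(r_k(Y)+2r_k(W)\big).$$

By (10) and the Cauchy–Schwarz inequality, $E[R]\le C\rho$. Take $\rho=\gamma/c_n$ with $0<\gamma<1$. For every $x>0$, Markov's inequality gives

$$P\Big(\frac{c_n|D|}{1+|b|}>x\Big)\le P(c_n\eta\ge\gamma)+\frac{C\gamma}{x}.$$

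Let $n\to\infty$ and then $\gamma\to0$. Since $|b|\le\max_{[0,T]}|\beta|<\infty$, this proves (9). □

**Theorem 1.** *Assume (1) and (4), and let $t\in(0,T)$. If $K$ is continuous on $[-1,1]$, is zero elsewhere, and has integral 1, then*

$$\tilde\beta_t^2\xrightarrow{P}\beta_t^2.$$

*In particular, this holds under T1–T4 for every choice of $\varepsilon\to0$.*

*Proof.* By continuity, $\eta\to0$ and $b\to\beta_t$ almost surely. By (8), the sum $\sum_kw_kZ_k$ has mean tending to 1 and variance $\Lambda\sum_kw_k^2\le C/N$, so it tends to 1 in probability. Apply Lemma 1 with $c_n=1$. □

For the limit law we use Lyapunov's theorem in the following form. If the deterministic weights $v_k=v_{n,k}$ satisfy $\sum_kv_k^2\to v\in(0,\infty)$ and $\max_k|v_k|\to0$, then $\sum_kv_k(Z_k-1)\xrightarrow{d}\mathcal N(0,\Lambda v)$. Lyapunov's condition holds because $\sum_k|v_k|^3\le\max_k|v_k|\sum_kv_k^2\to0$.

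**Theorem 2.** *Assume (1), (4) and T4, and let $t\in(0,T)$. Suppose that*

$$\frac\varepsilon h\to0,\qquad \sqrt N\sup_{|u-t|\le2h}|\beta_u-\beta_t|\xrightarrow{P}0.\tag{11}$$

*Then, with $G$ a standard normal variable independent of $\beta_t$,*

$$S_n:=\sqrt{\frac h\delta}\,\big(\tilde\beta_t^2-\beta_t^2\big)\xrightarrow{d}L:=\sqrt{\Lambda\kappa}\,\beta_t^2\,G.\tag{12}$$

*In particular, (12) holds under T1–T4 and (6).*

*Proof.* By Remark 3, the Riemann sum $\sum_i a_i$, of mesh $1/N$, differs from 1 by at most $V/N$. Also $\sum_k|a_k-a_{k-1}|\le V/N$, and the shifts in (7) have length at most $m-1$. Hence

$$\Big|\sum_kw_k-1\Big|\le\frac VN,\qquad \sum_k|w_k-a_k|\le\frac{(m-1)V}{N}\le\frac{2V\varepsilon}h\to0.\tag{13}$$

Since $N|w_k+a_k|\le C$, and $N\sum_ka_k^2$ is a Riemann sum for $\int K^2$, it follows that

$$N\sum_kw_k^2=N\sum_ka_k^2+o(1)\to\kappa.\tag{14}$$

By (8), (14) and Lyapunov's theorem,

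$$U_n:=\sqrt N\sum_kw_k(Z_k-1)\xrightarrow{d}\mathcal N(0,\Lambda\kappa).$$

For large $n$ we have $\ell\le2h$, so

$$\sqrt N\,\eta\le\sqrt h\,\max_{[0,T]}|\alpha|+2\sqrt N\sup_{|u-t|\le2h}|\beta_u-\beta_t|\xrightarrow{P}0.$$

Moreover, $|b^2-\beta_t^2|\le2\eta\max_{[0,T]}|\beta|$. Lemma 1 with $c_n=\sqrt N$ and the first bound in (13) now give

$$S_n=b^2U_n+o_p(1).$$

For each $n$, the variables $b$ and $U_n$ are independent, and $b\to\beta_t$ almost surely. Thus $(b,U_n)$ converges in law to $(\beta_t,\sqrt{\Lambda\kappa}\,G)$, which proves (12).

Finally, assume T1–T4 and (6). Remark 2 gives $\varepsilon/h\to0$. By T2 and Remark 2, the second quantity in (11) is $O_p\big(\sqrt{h^2|\log h|/\delta}\big)=o_p(1)$. □

**Corollary 1.** *Assume (1), T1–T4 and (6), and let $t\in(0,T)$. Then (2) holds if and only if $\varepsilon/\delta\to1/2$ or $\beta_t=0$ almost surely.*

*Proof.* Assertion (2) says that $\sqrt{\varepsilon/\delta}\,S_n\xrightarrow{d}L/\sqrt2$.

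Suppose that $P(\beta_t\ne0)>0$, so that $P(L\ne0)>0$. Take any subsequence along which $\varepsilon/\delta\to q\in[0,\infty]$. If $q=\infty$, then (12) shows that $\sqrt{\varepsilon/\delta}\,S_n$ is not tight. If $q<\infty$, its limit is $\sqrt q\,L$. This has the law of $L/\sqrt2$ exactly when $q=1/2$, because $x\mapsto E[e^{-x|L|}]$ is strictly decreasing on $[0,\infty)$.

Suppose instead that $\beta_t=0$ almost surely. Then $|b|\le\eta=O_p\big(\sqrt{h|\log h|}\big)$. With $c_n=\max(1,\sqrt{\varepsilon h}/\delta)$, condition (6) gives $c_n\eta\xrightarrow{P}0$. Since $\sum_kw_kZ_k=O_p(1)$, Lemma 1 yields $c_n\tilde\beta_t^2\xrightarrow{P}0$, and (2) follows. □

For an explicit counterexample, take

$$X=W,\qquad K(x)=\tfrac{15}{16}(1-x^2)^2\,\mathbf 1_{\{|x|\le1\}},\qquad \varepsilon=\delta\big\lceil\sqrt{\log n}\,\big\rceil,$$

with $h$ as in T3. Conditions T1–T4 and (6) hold, but the left side of (2) is not tight.

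**Remark 4.** The proof in [1] applies Lyapunov's theorem to the inner averages, indexed by $i$, and adds their variances. These averages are not independent, since neighbouring ones share $m-1$ of their $m$ ranges. For $X=W$, adding the variances gives $\Lambda\sum_ia_i^2/m\sim\Lambda\kappa/(mN)$, whereas by (14) the true variance is asymptotic to $\Lambda\kappa/N$. This factor $m$ accounts for the claimed gain in rate.

**Remark 5.** The failure of (2) does not depend on the two rate conditions of [1]. Let $X=W$, assume (4) and T4, and let $\varepsilon/\delta\to\infty$ in any way. Then $\tilde\beta_t^2=\sum_kw_kZ_k$ has at most $M=2N+m$ nonzero weights. By (7), (8) and the Cauchy–Schwarz inequality,

$$\max_k|w_k|\le C\min\Big(\frac1N,\frac1m\Big)\le\frac{3C}M,\qquad s^2:=\sum_kw_k^2\ge\frac{1+o(1)}{M}.$$

Lyapunov's theorem gives $(\tilde\beta_t^2-E\tilde\beta_t^2)/s\xrightarrow{d}\mathcal N(0,\Lambda)$. On the other hand,

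$$\frac{\varepsilon h}{\delta^2}\,s^2\ge(1+o(1))\frac{mN}{2(2N+m)}\to\infty.$$

So confining the left side of (2) to a fixed bounded interval confines the standardized variable to an interval of vanishing length. The probability of this tends to zero.

**Remark 6.** The right side of (2) can be attained by enlarging the outer bandwidth. Assume T1–T4, (6) and $\varepsilon\ge\delta/2$, and compute (5) with $h_*=2\varepsilon h/\delta$ in place of $h$. Remark 2 gives $h\le h_*=o(\sqrt\delta)$, and $\varepsilon/h_*=\delta/(2h)\to0$. Since $\beta$ is differentiable at $t$, the second quantity in (11), with bandwidth $h_*$, is almost surely $O\big(\sqrt{h_*^3/\delta}\big)=o(1)$. Thus Theorem 2 applies. As $\sqrt{h_*/\delta}=\sqrt2\,\sqrt{\varepsilon h}/\delta$, the modified estimator satisfies (2) exactly. The same argument applies to single smoothing with bandwidth $h_*$, so the gain comes from the bandwidth alone.

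## 4. Conclusions

At an interior time and under the assumptions of [1], the double smoothing estimator equals a frozen squared volatility times a weighted sum of independent variables, up to a negligible remainder. Consistency then follows from a variance bound, and the limit law from Lyapunov's theorem. The volatility may depend on $W$ and need not have any moments.

Theorem 2 includes the single smoothing estimator as the case $\varepsilon=0$. Under its hypotheses, the inner average therefore changes neither the rate nor the asymptotic variance.
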